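# A coupling proof of the oracle inequality for the adaptive FEXP estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iouditsky, Moulines and Soulier bounded the mean square error of the tapered FEXP estimator of the memory parameter when its order is chosen by Lepski's rule. We give a short, self-contained proof in their setting: a stationary Gaussian series with $|d|\le\delta<\frac12$, whose short-memory log-spectrum $l^*$ has summable Fourier coefficients and bounded $x\,l^{*\prime}(x)$. We couple the log-periodogram errors with independent variables, so that the absolute differences sum to $O(\log^2 n)$ outside an event of probability $O(n^{-4})$. No covariance estimate between distinct frequencies, change of measure or compactness argument is needed. Our bound holds throughout the class. It implies the published inequality, with a smaller constant, whenever the oracle order is among the orders searched, as the original proof tacitly assumes. An example shows that the published inequality can fail otherwise.

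*Keywords:* adaptive estimation; coupling; fractional differencing; Gaussian processes; log-periodogram regression

## 1. Introduction

We observe $X_1,\dots,X_n$ from a stationary Gaussian process with spectral density

$$
f=\exp(dg+l^*),\qquad g(x)=-2\log|1-e^{ix}|,\qquad |d|<\tfrac12 . \tag{1.1}
$$

The aim is to estimate $d$ when the even function $l^*$ is unknown. The FEXP estimator, studied by Moulines and Soulier (1999) and Hurvich and Brodsky (2001), regresses the log-periodogram on $g$ and on the first $p$ elements of the cosine basis. The best order $p$ depends on the smoothness of $l^*$.

Iouditsky, Moulines and Soulier (2001), hereafter IMS, select $p$ by the method of Lepski (1990). Their main result on adaptation, Theorem 4.1, is an oracle inequality for the resulting estimator. Giraitis *et al.* (2000) had obtained an adaptive narrow-band estimator, and Hurvich *et al.* (2002) treat the FEXP estimator for possibly non-stationary series.

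The difficulty is that the regression errors are dependent and that the logarithm is singular at zero. The proof in IMS uses four tools to deal with this:

- covariance bounds for all pairs of tapered Fourier transforms, quoted from Hurvich *et al.* (2002);
- the inequality of Arcones (1994), to evaluate the variance of the estimator;
- a Gaussian change of measure for the high frequencies, adapted from Giraitis *et al.* (2000);
- a limiting and compactness argument for the joint law of the lowest frequencies.

We use none of them. A single integral shows that the $k$th normalized tapered transform is within $O(1/k)$, in root mean square, of the corresponding transform of a white noise. Union bounds and one exponential Markov inequality then show that the regression errors are within $O(\log^2n)$ of an i.i.d. sequence in the $\ell^1$ norm, with high probability. This is negligible for all orders at once, so it remains only to run Lepski's argument with independent errors.

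Comparison with the driving white noise goes back to Bartlett (1955). It was applied to the log-periodogram by Chen and Hannan (1980), Velasco (2000) and Hurvich *et al.* (2002), and mean square estimates like our Lemma 5.1 are standard in that approach. As Faÿ (2008) observes, it usually controls remainders only in probability, which does not give risk bounds. To obtain a polynomially small exceptional probability, we confine a Gaussian perturbation to deterministic radii and dominate its effect by a function of the unperturbed variables. A similar device appears, for a different problem, in Tsirelson (2007, Lemma 6.2). The deterministic computations and the outline of the selection argument follow IMS. What we add is the coupling bound of Lemma 3.1 and its use in place of the four tools above.

The statement in IMS needs one correction. Its oracle order may exceed the largest order searched, and the inequality can then be false. Our Theorem 3.1 covers this case too, with the necessary bias term.

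Section 2 defines the estimator. Section 3 states the results and derives the theorem from two lemmas. Sections 4 and 5 complete the proof, and Section 6 gives the counterexample.

## 2. The FEXP estimator

Put $h_0=1/\sqrt{2\pi}$ and $h_j(x)=\cos(jx)/\sqrt\pi$ for $j\ge1$. Write

$$
l^*=\sum_{j\ge0}\theta_jh_j,\qquad \theta_p^*=\sum_{j\ge p}|\theta_j|,\qquad B_p=\frac{\theta_p^*}{2\sqrt\pi}.
$$

For $M>0$ and $0<\delta<\frac12$, let $\mathcal H(M,\delta)$ be the class of densities (1.1) such that $|d|\le\delta$, $\theta_0^*<\infty$, and $l^*$ is even, continuous, differentiable away from zero and satisfies

$$
|l^*(x)|+|x\,l^{*\prime}(x)|\le M,\qquad 0<|x|\le\pi .
$$

For a positive sequence $w$ decreasing to zero, the class $\mathcal H(M,\delta,w)$ of IMS is obtained by also requiring $B_p\le w(p)$ for all $p$.

Fix a pooling number $m\ge1$ and set

$$
K=\Big\lfloor\frac{n-2m}{4m}\Big\rfloor,\qquad \ell=\log K,\qquad \bar p=\Big\lfloor \frac{K}{\log^{4}n}\Big\rfloor,\qquad x_j=\frac{2\pi j}{n},\qquad y_k=\frac{(2k-1)\pi}{2K}.
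$$

We always assume $\bar p\ge1$, so that the adaptive estimator is defined. This implies $\bar p<K$ and $\ell\ge2$. The letter $C$ denotes positive constants depending only on $M,\delta,m$ and the tuning constant $\kappa$ of Section 3, unless stated otherwise. All asymptotic statements are uniform in $f\in\mathcal H(M,\delta)$.

With the taper of Hurvich and Chen (2000), the Fourier transform and the pooled log-periodogram are

$$
d_n(x)=\frac1{\sqrt{4\pi n}}\sum_{t=1}^n(1-e^{ix_t})X_te^{itx},\qquad
Y_k=\log\sum_{j\in J_k}|d_n(x_j)|^2-\psi(m),\quad 1\le k\le K .
$$

Here $J_k=\{2t:\ m(k-1)<t\le mk\}$ and $\psi$ is the digamma function. The regression errors are $\epsilon_k=Y_k-\log f(y_k)$.

For $1\le p<K$, the FEXP estimator $\hat d_p$ is the coefficient of $g$ in the least-squares regression of $(Y_k)$ on $g,h_0,\dots,h_{p-1}$, evaluated on the grid $(y_k)$. Let

$$
\langle u,v\rangle=\frac{2\pi}K\sum_{k=1}^Ku(y_k)v(y_k).
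$$

Let $\tilde g_p$ be the residual of $g$ after projection on $h_0,\dots,h_{p-1}$, and put $\tilde\gamma_p=\langle\tilde g_p,\tilde g_p\rangle$. Then $\hat d_p=\sum_ku_{p,k}Y_k$, with $u_{p,k}=2\pi\tilde g_p(y_k)/(K\tilde\gamma_p)$. Hence

$$
\hat d_p-d=b_p+\xi_p,\qquad b_p=\sum_ku_{p,k}\,l^*(y_k),\qquad \xi_p=\sum_ku_{p,k}\,\epsilon_k . \tag{2.1}
$$

Define

$$
\sigma_p^2=\psi'(m)\sum_ku_{p,k}^2=\frac{2\pi\psi'(m)}{K\tilde\gamma_p},
$$

which is non-decreasing in $p$, and set $\sigma_K=\infty$. The following deterministic facts are proved in Section 4.

**Proposition 2.1.** *Let $f\in\mathcal H(M,\delta)$. As $n\to\infty$, uniformly in $1\le p\le\bar p$,*

$$
\sigma_p^2\asymp \frac pK,\qquad \max_k\frac{|u_{p,k}|}{\sigma_p}\le C\,\frac{\log\log n}{\log^2n},\qquad |b_p|\le(1+o(1))B_p .
$$

## 3. Adaptive estimation

Call an order $p\le\bar p$ *admissible* if

$$
|\hat d_q-\hat d_p|\le\kappa\sigma_q\sqrt\ell\qquad\text{for all } p\le q\le\bar p .
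$$

The order $\bar p$ is always admissible. The adaptive estimator of IMS is $\hat d_{\hat p}$, where $\hat p$ is the least admissible order.

**Theorem 3.1.** *Let $\kappa>6$, $M>0$ and $0<\delta<\frac12$. Let $X$ be stationary Gaussian with spectral density $f\in\mathcal H(M,\delta)$. Suppose that $p\in\{1,\dots,\bar p\}$ satisfies either $B_p\le\sigma_p\sqrt\ell$ or $p=\bar p$. Then*

$$
\mathrm E_f[(\hat d_{\hat p}-d)^2]\le\big(\kappa+\tfrac72\big)^2\max\{\ell\sigma_p^2,\,B_p^2\}+CK^{-1},
$$

*where $C$ depends only on $M,\delta,\kappa$ and $m$.*

IMS use the oracle order

$$
p_n^*(f)=1+\max\{1\le p\le K:\ \sigma_p\sqrt\ell\le2\sqrt\pi\,\theta_p^*\},
$$

where we take $\max\emptyset=0$. Their Theorem 4.1 asserts that, for $\kappa>6$ and $f\in\mathcal H(M,\delta,w)$,

$$
\mathrm E_f[(\hat d_{\hat p}-d)^2]\le2(1+\kappa)^2\,\ell\,\sigma^2_{p_n^*(f)}+C_wK^{-1}, \tag{3.1}
$$

where $C_w$ may also depend on $w$. Their proof applies the admissibility condition with $q=p_n^*(f)$, and so presupposes $p_n^*(f)\le\bar p$.

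**Corollary 3.1.** *Let $\kappa>6$, and let $X$ be stationary Gaussian with spectral density $f\in\mathcal H(M,\delta,w)$.*

(i) *If $p_n^*(f)\le\bar p$, or more generally if $B_{\bar p}\le\sigma_{\bar p}\sqrt\ell$, then (3.1) holds with a constant that does not depend on $w$.*

(ii) *If $w(p)=o(\log^{-3/2}p)$, then (3.1) holds for all such $f$ and all $n$.*

**Proof.** In (i), the order $p=\min(p_n^*(f),\bar p)$ satisfies $B_p\le\sigma_p\sqrt\ell$ and $\sigma_p\le\sigma_{p_n^*(f)}$. Apply Theorem 3.1, noting that $(\kappa+\frac72)^2<2(1+\kappa)^2$ for $\kappa>6$.

In (ii), we have $\sigma_{\bar p}\sqrt\ell\asymp\log^{-3/2}n$ and $\log\bar p\sim\log n$. Thus (i) applies for $n\ge n_0(w)$. For the remaining $n$, Theorem 3.1 with $p=\bar p$ bounds the risk by a constant, which is absorbed in $C_wK^{-1}$. $\square$

The restriction in the corollary cannot simply be removed.

**Proposition 3.1.** *Let $w(p)=1/\log(p+2)$, $\kappa>6$, $M>0$ and $0<\delta<\frac12$. There is no constant $C_w$ for which (3.1) holds for all $n$ and all $f\in\mathcal H(M,\delta,w)$.*

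**Remarks.**

(i) The minimax results of IMS rest on their Assumption 1: for some $\tau<\infty$, $w(p)\sum_{j=q}^{p-1}j^{-1}\le\tau w(q)$ whenever $1\le q<p$. Using this with $q=1$ and then with $q=\lceil\sqrt p\,\rceil$ gives $w(p)=O(\log^{-2}p)$. All these sequences are therefore covered by Corollary 3.1(ii).

(ii) The adaptive rates of IMS follow directly from Theorem 3.1. If $w(p)=L(1+p)^{-\beta}$, take $p$ to be a large multiple of $(n/\log n)^{1/(2\beta+1)}$. The maximal risk over $\mathcal H(M,\delta,w)$ is then $O((\log n/n)^{2\beta/(2\beta+1)})$. If $w(p)=Le^{-\beta p^\alpha}$, take $p=\lceil(\beta^{-1}\log n)^{1/\alpha}\rceil$, which gives $O(n^{-1}\log^{1+1/\alpha}n)$.

We now turn to the proof of the theorem. The first lemma is the only place where the dependence structure of $X$ enters. The second is a consequence of it. Both are proved in Section 5, for Gaussian $X$ with $f\in\mathcal H(M,\delta)$.

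**Lemma 3.1.** *We have $\max_k\mathrm E[\epsilon_k^4]\le C$. Moreover, on a possibly enlarged probability space there are i.i.d. variables $\eta_1,\dots,\eta_K$, distributed as $\log G-\psi(m)$ with $G\sim\Gamma(m,1)$, such that*

$$
\mathrm P\Big(\sum_{k=1}^K|\epsilon_k-\eta_k|>420\,\ell^2\Big)\le CK^{-4}.
$$

**Lemma 3.2.** *Let $T=\max_{p\le\bar p}|\xi_p|/\sigma_p$. For every $x>2$,*

$$
\mathrm E\big[T^2\mathbf 1_{\{T>x\sqrt\ell\}}\big]\le C_xK^{-1},
$$

*where $C_x$ depends only on $x,M,\delta$ and $m$.*

**Proof of Theorem 3.1.** For each fixed $n$, the risk is bounded uniformly in $f$, by (2.1), $|l^*|\le M$ and $\mathrm E[\epsilon_k^4]\le C$. We may therefore take $n$ large.

Put $c=\min(\kappa/2,7/2)>3$ and fix $x\in(2,c-1)$, so that $1<c-x<\frac32$. Let $\rho=\max\{\sigma_p\sqrt\ell,B_p\}$. By Proposition 2.1 and the monotonicity of $B_q$,

$$
|\hat d_q-d|\le(c-x)B_p+T\sigma_q,\qquad p\le q\le\bar p . \tag{3.2}
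$$

Suppose first that $T\le x\sqrt\ell$. Then $p$ is admissible. This is trivial if $p=\bar p$. Otherwise $B_p\le\sigma_p\sqrt\ell$, so (3.2) gives $|\hat d_q-d|\le c\sigma_q\sqrt\ell$ for all $q\ge p$, and hence $|\hat d_q-\hat d_p|\le2c\sigma_q\sqrt\ell\le\kappa\sigma_q\sqrt\ell$. Thus $\hat p\le p$, and the admissibility of $\hat p$ yields

$$
|\hat d_{\hat p}-d|\le\kappa\sigma_p\sqrt\ell+|\hat d_p-d|\le(\kappa+c)\rho .
$$

Suppose next that $T>x\sqrt\ell$. Comparing with $\hat d_{\bar p}$, and using (3.2) and $\sigma_{\bar p}\le C$, we get

$$
|\hat d_{\hat p}-d|\le\kappa\sigma_{\bar p}\sqrt\ell+|\hat d_{\bar p}-d|\le2\rho+CT .
$$

In both cases,

$$
(\hat d_{\hat p}-d)^2\le\big(\kappa+\tfrac72\big)^2\rho^2+CT^2\mathbf 1_{\{T>x\sqrt\ell\}} .
$$

Take expectations and apply Lemma 3.2. $\square$

## 4. Proof of Proposition 2.1

The functions $h_0,\dots,h_{K-1}$ form an orthonormal basis for $\langle\cdot,\cdot\rangle$. On the grid,

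$$
\cos(Ky_k)=0,\qquad \cos((2Kr\pm j)y_k)=(-1)^r\cos(jy_k),\quad r\in\mathbb Z. \tag{4.1}
$$

Since $g(y)=2\sum_{i\ge1}i^{-1}\cos(iy)$ on $(0,\pi)$, it follows that $\langle g,h_j\rangle=2\sqrt\pi\,a_j$ for $1\le j<K$, where

$$
a_j=\sum_{r\ge0}(-1)^r\Big(\frac1{2Kr+j}-\frac1{2K(r+1)-j}\Big).
$$

The terms in parentheses are positive and strictly decreasing in $r$. The first two partial sums therefore give

$$
a_j>0,\qquad \frac1j-\frac2K\le a_j\le\frac1j . \tag{4.2}
$$

Put $s_p=\sum_{j=p}^{K-1}a_j^2$ and $L_p=1+\log(K/p)$, so that $\sum_{j=p}^{K-1}j^{-1}\le L_p$. By (4.2), $j^{-2}-4/(jK)\le a_j^2\le j^{-2}$. Summing,

$$
1-5L_p\,p/K\le ps_p\le2,\qquad 1\le p<K. \tag{4.3}
$$

On the grid, $\tilde g_p=2\sqrt\pi\sum_{j=p}^{K-1}a_jh_j$. Hence

$$
\tilde\gamma_p=4\pi s_p,\qquad \sigma_p^2=\frac{\psi'(m)}{2Ks_p},\qquad |u_{p,k}|\le\frac{L_p}{Ks_p}.
$$

For $p\le\bar p$ we have $p/K\le\log^{-4}n$. Since $t\mapsto\sqrt t\,(1+\log(1/t))$ increases on $(0,1/e)$,

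$$
L_p\sqrt{p/K}\le\frac{1+4\log\log n}{\log^2n}.
$$

Thus $ps_p\ge1-o(1)$ uniformly, and the first two assertions follow.

Finally, $\langle\tilde g_p,h_i\rangle=0$ for $i<p$. For $i\ge p$, (4.1) shows that this product is either $0$ or $\pm2\sqrt\pi a_j$ for some $p\le j<K$. It is therefore at most $2\sqrt\pi/p$ in absolute value, and

$$
|b_p|=\frac{|\langle\tilde g_p,l^*\rangle|}{\tilde\gamma_p}\le\frac{2\sqrt\pi\,\theta_p^*}{4\pi ps_p}=\frac{B_p}{ps_p}\le(1+o(1))B_p.\qquad\square
$$

## 5. Proofs of Lemmas 3.1 and 3.2

The transforms $d_n(x_j)$, $j\in J_k$, do not depend on the mean of $X$, so we take it to be zero. By the spectral representation (Brockwell and Davis 1991, Chapter 4), we may write

$$
X_t=\int_{-\pi}^{\pi}e^{-itx}\sqrt{f(x)}\,W(dx),\qquad X_t^0=\int_{-\pi}^{\pi}e^{-itx}\,W(dx).
$$

Here $W$ is a Gaussian random measure with $\mathrm E|\int\varphi\,dW|^2=\int|\varphi|^2$, and $X^0$ is a real Gaussian white noise with spectral density $1$. Let $d_n^0$ be the tapered transform of $X^0$, and define the vectors of $\mathbb C^m$

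$$
V_k=\Big(\frac{d_n(x_j)}{\sqrt{f(y_k)}}\Big)_{j\in J_k},\qquad Z_k=\big(d_n^0(x_j)\big)_{j\in J_k}.
$$

Their real and imaginary parts are jointly Gaussian and centred, and $\epsilon_k=\log|V_k|^2-\psi(m)$.

**Lemma 5.1.** *For $1\le k\le K$,*

$$
\mathrm E|V_k-Z_k|^2\le Ck^{-2},\qquad C^{-1}\le\mathrm E|V_k|^2\le C .
$$

**Proof.** Fix $j\in J_k$. Put $F=f/f(y_k)$ and

$$
\varphi(x)=\frac{H(x_j-x)}{\sqrt{4\pi n}},\qquad H(u)=\sum_{t=1}^n(1-e^{ix_t})e^{itu}.
$$

Then $\int|\varphi|^2=1$, and the coordinates of $V_k$ and $Z_k$ with index $j$ are $\int\sqrt F\varphi\,dW$ and $\int\varphi\,dW$.

Summing the two geometric series in $H$ gives

$$
|H(u)|=\frac{|\sin(nu/2)|\,\sin(\pi/n)}{|\sin(u/2)\,\sin(u/2+\pi/n)|}.
$$

This is at most $C/(nu^2)$ for $4\pi/n\le|u|\le\pi$. Since also $|H|\le2n$, we have $|H(u)|\le Cn(1+n|u|)^{-2}$ on $[-\pi,\pi]$. The distance from $x_j-x$ to $2\pi\mathbb Z$ is at least $\big||x|-x_j\big|$. Moreover $|x_j-y_k|\le C/n$, because $0\le n-4mK\le6m$. With $s=|x|/y_k$ and $N=ny_k\ge k$, it follows that

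$$
|\varphi(x)|^2\le Cn\,(1+N|s-1|)^{-4}. \tag{5.1}
$$

On $(0,\pi]$ we have $|xg'(x)|=x\cot(x/2)\le2$. The assumptions on $l^*$ then give

$$
|\log F(x)|\le2\delta|\log s|+M\min(2,|\log s|).
$$

Considering $s<\frac12$, $\frac12\le s\le2$ and $s>2$ in turn, we obtain, for either sign,

$$
(F^{\pm1/2}-1)^2\le C\,s^{-2\delta}\mathbf 1_{\{s<1/2\}}+C\,(s-1)^2 . \tag{5.2}
$$

Multiply (5.1) by (5.2) and integrate. As $2\delta<1$,

$$
\int_{-\pi}^\pi(F^{\pm1/2}-1)^2|\varphi|^2\le\frac C{N^3}\int_0^{1/2}s^{-2\delta}ds+\frac C{N^2}\int_{\mathbb R}\frac{v^2\,dv}{(1+|v|)^4}\le\frac C{k^2}.
$$

With the plus sign, summing over $j\in J_k$ proves the first assertion. The same estimate shows that $\int F|\varphi|^2\le C$ and $\int F^{-1}|\varphi|^2\le C$. The product of these two integrals is at least $1$ by the Cauchy–Schwarz inequality, which proves the second assertion. $\square$

**Proof of Lemma 3.1.** We have $d_n^0(x_j)=(\omega_j-\omega_{j+1})/\sqrt2$, where

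$$
\omega_j=(2\pi n)^{-1/2}\sum_{t=1}^nX_t^0e^{itx_j}.
$$

For $0<j<n/2$, the $\omega_j$ are independent standard complex Gaussian variables. The pairs $\{j,j+1\}$ with $j\in J_k$, $k<K$, are disjoint and lie in this range. Hence $Z_1,\dots,Z_{K-1}$ are independent, and $|Z_k|^2\sim\Gamma(m,1)$. Put $\eta_k=\log|Z_k|^2-\psi(m)$ for $k<K$. The last block may involve the frequency $\pi$, so we let $\eta_K$ be an independent copy of $\eta_1$.

By Lemma 5.1, some real coordinate of $V_k$ has variance at least $1/C$, so $\mathrm P(|V_k|\le r)\le Cr$. Also $\mathrm P(|V_k|\ge r)\le Cr^{-2}$ by Markov's inequality. The same bounds hold for $Z_1$. Therefore

$$
\mathrm P(|\epsilon_k|>t)+\mathrm P(|\eta_k|>t)\le Ce^{-t/2},\qquad t>0 .
$$

This gives $\mathrm E[\epsilon_k^4]\le C$ and $\mathrm P(|\epsilon_k-\eta_k|>20\ell)\le CK^{-5}$.

Next, each real coordinate of $k(V_k-Z_k)$ is centred Gaussian with bounded variance, so

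$$
\mathrm P(|V_k-Z_k|>\ell/k)\le Ce^{-\ell^2/C}=O(K^{-5}).
$$

By the union bound, outside an event of probability at most $CK^{-4}$,

$$
|\epsilon_k-\eta_k|\le20\ell\quad\text{and}\quad|V_k-Z_k|\le\ell/k\qquad\text{for all }k\le K. \tag{5.3}
$$

For $k<K$, define

$$
U_k=\begin{cases}1,& k|Z_k|\le2\ell,\\ (k|Z_k|)^{-1},& k|Z_k|>2\ell .\end{cases}
$$

We claim that (5.3) implies $|\epsilon_k-\eta_k|\le20\ell\,U_k$. This is immediate in the first case. In the second,

$$
\Big|\frac{|V_k|}{|Z_k|}-1\Big|\le\ell U_k\le\frac12,\qquad\text{so}\qquad|\epsilon_k-\eta_k|=2\Big|\log\frac{|V_k|}{|Z_k|}\Big|\le4\ell U_k .
$$

The $U_k$ take values in $[0,1]$. They are *independent*, because they depend on the white noise alone. As $|Z_k|^2$ dominates a standard exponential variable, $\mathrm P(|Z_k|\le r)\le r^2$ and $\mathrm E|Z_k|^{-1}\le\sqrt\pi$. Hence

$$
\sum_{k<K}\mathrm E[U_k]\le\sum_{k<K}\Big\{\min\Big(1,\frac{4\ell^2}{k^2}\Big)+\frac{\sqrt\pi}k\Big\}\le4\ell+\sqrt\pi(1+\ell)\le8\ell .
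$$

Since $e^u\le1+2u$ on $[0,1]$, Markov's inequality gives

$$
\mathrm P\Big(\sum_{k<K}U_k>20\ell\Big)\le e^{-20\ell}\prod_{k<K}(1+2\mathrm E[U_k])\le e^{-4\ell}=K^{-4}.
$$

When (5.3) holds and $\sum_{k<K}U_k\le20\ell$, we have $\sum_{k\le K}|\epsilon_k-\eta_k|\le400\ell^2+20\ell\le420\ell^2$. $\square$

**Proof of Lemma 3.2.** By the Cauchy–Schwarz inequality, $T^2\le\sum_k\epsilon_k^2/\psi'(m)$, so $\mathrm E[T^4]\le CK^2$. In particular, we may take $n$ large. Let $A$ be the event $\{\sum_k|\epsilon_k-\eta_k|\le420\ell^2\}$. Then

$$
\mathrm E[T^2\mathbf 1_{A^c}]\le\big(\mathrm E[T^4]\,\mathrm P(A^c)\big)^{1/2}\le CK^{-1}. \tag{5.4}
$$

Put

$$
v_{p,k}=\frac{u_{p,k}}{\sigma_p},\qquad T_0=\max_{p\le\bar p}\Big|\sum_kv_{p,k}\eta_k\Big|,\qquad z=\frac{2+x}2,\qquad\lambda=z\sqrt\ell .
$$

On $A$, Proposition 2.1 gives $T\le T_0+C\log\log n=T_0+o(\sqrt\ell)$. Since $z<x$, for large $n$,

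$$
T^2\mathbf 1_{A\cap\{T>x\sqrt\ell\}}\le4T_0^2\mathbf 1_{\{T_0>\lambda\}} . \tag{5.5}
$$

As $s\to0$,

$$
\log\mathrm E[e^{s\eta_1}]=\log\frac{\Gamma(m+s)}{\Gamma(m)}-s\psi(m)\sim\frac{\psi'(m)s^2}2 .
$$

We have $\psi'(m)\sum_kv_{p,k}^2=1$ and $\lambda\max_{p,k}|v_{p,k}|\to0$. Using the independence of the $\eta_k$, and summing over the orders and the two signs,

$$
\mathrm E[e^{\lambda T_0}]\le2K\,e^{(1+o(1))\lambda^2/2}.
$$

For $t\ge\lambda\ge\sqrt2$ we have $t^2\le\lambda^2e^{\lambda(t-\lambda)}$. Therefore

$$
\mathrm E\big[T_0^2\mathbf 1_{\{T_0>\lambda\}}\big]\le2\lambda^2K^{1-z^2/2+o(1)}\le C_xK^{-1},
$$

because $z>2$. Together with (5.4) and (5.5), this proves the lemma, and completes the proof of Theorem 3.1. $\square$

## 6. Proof of Proposition 3.1

We place the Fourier coefficients of $l^*$ just beyond the orders searched. For large $n$, take $d=0$ and

$$
l^*(x)=t\cos(2\bar px)\,D^2(x),\qquad t=\frac1{\log n},\qquad D(x)=\frac{\sin(\bar px/2)}{\bar p\,\sin(x/2)} .
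$$

Since $D^2$ is a normalized Fejér kernel, the coefficients $\theta_j$ are non-negative, vanish unless $\bar p<j<3\bar p$, and sum to $\sqrt\pi\,t$. Thus $B_p\le w(p)$ for all $p$. The bounds $|D(x)|\le\min(1,\pi/(\bar p|x|))$ and $|D'|\le\bar p/2$ give

$$
|l^*(x)|+|x\,l^{*\prime}(x)|\le(1+3\pi)t .
$$

Hence $f=e^{l^*}$ belongs to $\mathcal H(M,\delta,w)$ for large $n$.

We have $p_n^*(f)\le3\bar p$, and (4.3) gives $\sigma_{3\bar p}^2=O(\log^{-4}n)$. The right-hand side of (3.1) is therefore $O(\log^{-3}n)$.

On the other hand, (4.2) and (4.3) give

$$
b_{\bar p}=\frac{\sum_j\theta_ja_j}{2\sqrt\pi\,s_{\bar p}}\ge\frac{t\bar p}4\Big(\frac1{3\bar p}-\frac2K\Big)=\frac{1-o(1)}{12\log n}.
$$

Since $\hat p$ is admissible,

$$
|\hat d_{\hat p}-d|\ge b_{\bar p}-\sigma_{\bar p}(T+\kappa\sqrt\ell).
$$

By Lemma 3.2, $\mathrm E[T^2]=O(\ell)$, so the subtracted term has $L^2$ norm $O(\log^{-3/2}n)$. Consequently

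$$
\mathrm E_f[(\hat d_{\hat p}-d)^2]\ge\frac{1-o(1)}{144\log^2n},
$$

which contradicts (3.1) for large $n$. $\square$
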